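# Subgradient Projection without Strict Convexity

Claude

*Autonomous unpublished manuscript*

Sreedharan's subgradient projection algorithm converges when the objective is strictly convex, the feasible set is compact and Slater's condition holds. We show that without strict convexity its iterates can oscillate, even though every line search has a unique solution. This happens for a maximum of two convex quadratics in three variables, from an open set of starting points, and for a convex piecewise linear-quadratic function of two variables. Under the other two hypotheses, the same algorithm applied to the epigraph form of the problem converges along a path of finite length. The variant proposed for mixed constraints can stall at non-optimal points.

## 1. INTRODUCTION

This paper examines how far the hypotheses can be relaxed in the convergence theorem of Sreedharan [13, Theorem 6.10]. His algorithm minimizes $f+\max_j v_j$ under constraints $g_i\le 0$, all the functions being convex and differentiable and $f$ strictly convex. For polynomial data one might expect strict convexity to be superfluous, since Łojasiewicz's inequality forces the iterates of many descent methods to converge [1]. Section 5 shows that it is needed already for quadratic data.

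Our first example has two maximands and three variables. The values converge geometrically, yet the iterates keep crossing the solution set from one end to the other. The example applies equally to classical steepest descent with exact line search. The second example has two variables and affine $v_j$, and its objective grows at least linearly away from the solution set. With polynomial data, two is the least possible number of maximands, and also the least possible number of variables.

The closest earlier examples are those of Gonzaga [8] and of Bolte and Pauwels [4]. They constructed convex functions in the plane, of class $C^1$ and $C^k$ respectively, on which steepest descent with exact line search does not converge. Those functions are smooth but not polynomial. We know of no earlier example of this behavior with convex polynomial data and uniquely determined steps. It differs from the jamming found in [7, 15], where the iterates converge to a non-optimal point.

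Section 6 proves that the iterates do converge, along a path of finite length, if each step achieves a fixed fraction of the predicted decrease. This is automatic when the objective is one convex polynomial, whatever the convex differentiable constraints may be. In particular it holds for the epigraph form of every problem. The direct treatment of the maximum, which is advocated in [13, 4.5], is therefore weaker than the epigraph form as regards convergence of the iterates.

The proof cannot follow [1], because convex functions need not satisfy an inequality of Łojasiewicz type [3]. Other descent methods for convex programs are known to converge without strict convexity when their step multipliers are bounded [9], but no such bound is imposed here. We prove instead that a sequence which follows nested convex sets, moving each time at most a constant multiple of the distance required, has bounded length. When the multiple is one, this belongs to the theory of self-contracted curves [6, 10, 14], which is applied to algorithms in [2]. For larger multiples the sequence need not be self-contracted. The last step of our proof is the mean width argument of Manselli and Pucci [10].

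Section 7 disproves the assertion in [13, Section 7] that convergence extends to the algorithm given there for mixed constraints, and supplies a remedy.

## 2. PROBLEM

Let $f$, $g_1,\dots,g_m$, $v_1,\dots,v_r$ be convex differentiable functions on an open convex set $\Omega\subset\mathbb R^d$. They are then of class $C^1$. Put
$$v=\max_j v_j,\qquad F=f+v,\qquad X=\{x\in\Omega \mid g_i(x)\le 0,\ i=1,\dots,m\}.$$
Problem (P) is to minimize $F$ on $X$. We assume that $X$ is compact and, until Section 7, that
$$g_i(a)<0,\quad i=1,\dots,m,\quad\text{for some } a\in X. \tag{SQ}$$
Strict convexity is not assumed. The set of minimizers is denoted by $S$.

Fix $\bar w>F(a)$. The *epigraph form* of (P) is the following problem in the variables $(x,w)$:
$$g_i(x)\le 0,\qquad f(x)+v_j(x)-w\le 0,\qquad w-\bar w\le 0,\qquad w\ \ (\min). \tag{E}$$
It is again of type (P), with a linear objective and the single maximand $0$. Its feasible set is compact and satisfies (SQ).

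## 3. NOTATION

For $x\in X$ and $\varepsilon\ge0$ let
$$I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid v_j(x)\ge v(x)-\varepsilon\},$$
$$C_\varepsilon(x)=\operatorname{cone}\{\nabla g_i(x)\mid i\in I_\varepsilon(x)\},\qquad K_\varepsilon(x)=\operatorname{conv}\{\nabla v_j(x)\mid j\in J_\varepsilon(x)\}.$$
The cone generated by the empty set is $\{0\}$. The point of least Euclidean norm in a non-empty closed convex set $Z$ is written $N[Z]$. It is the only $s\in Z$ such that
$$s\cdot z\ge|s|^2\qquad\text{for all } z\in Z. \tag{3.1}$$
Finally,
$$y_\varepsilon(x)=N[\nabla f(x)+K_\varepsilon(x)+C_\varepsilon(x)].$$

## 4. ALGORITHM

We recall the iteration of [13], keeping its step numbers. Steps 1 and 2 only test whether one minimizer of $f$ happens to be a feasible critical point of every $v_j$. They produce no iterates and are omitted.

**4.1. ALGORITHM.**

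*Step 3.* Choose $x_0\in X$ and $0<\bar\varepsilon<-\max_i g_i(a)$. Put $\varepsilon=\bar\varepsilon$ and $k=0$.

*Step 4.* Stop if $y_0(x_k)=0$.

*Steps 5–7.* Halve $\varepsilon$ as long as $|y_\varepsilon(x_k)|^2\le\varepsilon$. Then put $\varepsilon_k=\varepsilon$ and $s_k=y_\varepsilon(x_k)$.

*Step 8.* Let $I=I_{\varepsilon_k}(x_k)$. Choose $u_k=\sum_{i\in I}\mu_i\nabla g_i(x_k)$ by minimizing $\sum\mu_i$ subject to
$$\mu_i\ge0,\qquad \nabla g_i(x_k)\cdot u_k\ge|\nabla g_i(x_k)|,\qquad i\in I.$$
Put $G_k=|\nabla f(x_k)|+\max_j|\nabla v_j(x_k)|$ and $M_k=G_k|u_k|$.

*Step 9.* Put $\lambda_k=|s_k|^2/(2M_k+1)$ and $t_k=s_k+\lambda_ku_k$.

*Step 10.* Let $\bar\alpha_k$ be the largest $\alpha$ such that $x_k-\alpha t_k\in X$ and $g_i(x_k-\alpha t_k)\le g_i(x_k)$ for all $i\in I$.

*Steps 11, 12.* Let $\alpha_k$ minimize $F(x_k-\alpha t_k)$ on $[0,\bar\alpha_k]$. Put $x_{k+1}=x_k-\alpha_kt_k$, increase $k$ by one, and return to Step 4.

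**4.2.** The formula for $M_k$ is the one used in the proofs of [13], for instance in (5.19.8). Step 8 there has $\nabla g_j$ misprinted for $\nabla v_j$. If the line search has several solutions, any of them may be taken.

**4.3.** We use three facts from [13, Lemmas 5.9 and 5.14–5.16], none of which depends on strict convexity. First, $y_0(x)=0$ if and only if $x\in S$. Second, the linear program in Step 8 has a solution. Third, if $I$ is non-empty, the vectors $a_i=\nabla g_i(x_k)$, $i\in I$, are nonzero and
$$|u_k|\le\frac{\max|a_i|}{|w|^2\min|a_i|},\qquad w=N[\operatorname{conv}\{a_i/|a_i|\}]. \tag{4.3.1}$$

## 5. DIVERGENCE OF THE ITERATES

**5.0.** Both examples have the single constraint $g_1(x)=|x|^2-9$, with $a=0$ and any admissible $\bar\varepsilon$. In the first, $x=(\xi,\eta,\zeta)\in\mathbb R^3$ and
$$f=\frac{4\xi^2+\eta^2}{50},\qquad v_1=0,\qquad v_2=\frac{\xi^2+4\zeta^2-4}{10}. \tag{5.0.1}$$
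Thus $F$ is an exact penalty function for minimizing a quadratic form on an elliptic cylinder. Its minimum is $0$, the set $S$ is the segment joining $(0,0,\pm1)$, and $F\ge\operatorname{dist}(\cdot,S)^2/50$. We have
$$\nabla f=\tfrac1{25}(4\xi,\eta,0),\qquad \nabla f+\nabla v_2=\tfrac1{25}(9\xi,\eta,20\zeta).$$

Write $\omega=|\eta/\xi|$, and define the open sets
$$V=\{0<|\xi|<\tfrac1{10},\ \ |\zeta^2-1|<\tfrac18\xi^2,\ \ \tfrac32<\omega<\tfrac83\},\qquad U=V\cap\{\tfrac85<\omega<\tfrac52\}.$$
For example, $(\frac1{20},\frac1{10},1)\in U$. Two kinds of step will alternate. A long step crosses the cylinder and ends on its wall. A short step then overshoots in $\xi$, and so leaves the cylinder again.

**5.1. LEMMA.** *Let $|x_k|<2$ and $|\nabla f(x_k)+\nabla v_2(x_k)|<1$, with $x_k\notin S$. If $v_2(x_k)=0$, then $t_k=\nabla f(x_k)$. If $v_2(x_k)>|\nabla f(x_k)|^2$, then $t_k=\nabla f(x_k)+\nabla v_2(x_k)$. In both cases $t_k=y_0(x_k)$.*

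*Proof.* In both cases $2\in J_0(x_k)$, so $\varepsilon_k<|s_k|^2<1$. Since $g_1(x_k)<-5$, the set $I$ is empty and $t_k=s_k$.

Note that $\nabla f\cdot\nabla v_2\ge0$ everywhere. If $v_2(x_k)\le\varepsilon_k$, then $J_{\varepsilon_k}(x_k)=\{1,2\}$, and (3.1) gives $s_k=\nabla f(x_k)$. This settles the first case. It also shows that $v_2(x_k)\le\varepsilon_k$ implies $v_2(x_k)<|\nabla f(x_k)|^2$. Hence in the second case $J_{\varepsilon_k}(x_k)=\{2\}$. In either case $J_{\varepsilon_k}(x_k)=J_0(x_k)$. ∎

**5.2. LEMMA.** *Let $x=(\xi,\eta,\zeta)\in V$ be an iterate. The next two iterates $x'$, $x''$ are uniquely determined. They satisfy $|\xi'|<|\xi|$, $|\eta'|<|\eta|$, $\zeta'\zeta<0$, $\zeta''=\zeta'$, and*
$$0<|\xi''|<\tfrac13|\xi|,\qquad |\zeta''^2-1|<\tfrac19\xi''^2,\qquad \Big|\log\frac{\omega''}2\Big|\le\Big|\log\frac\omega2\Big|+2\xi^2. \tag{5.2.1}$$

*Proof.* On $V$ we have $|\nabla f|^2<\xi^2/25<\xi^2/20<v_2$. By Lemma 5.1 the first search is along
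$$x(\beta)=\big(\xi(1-9\beta),\ \eta(1-\beta),\ \zeta(1-20\beta)\big).$$
The convex quadratic $v_2(x(\beta))$ is negative at $\beta=1/20$ and positive at $\beta=1/9$. Let $\beta$ now be its zero between these numbers, and put $x'=x(\beta)$. Then $0<|\xi'|<|\xi|$, $|\eta'|<|\eta|$ and $\zeta'\zeta<0$. Since $20\beta-1>0$,
$$|20\beta-2|\le|(20\beta-1)^2-1|=\frac{|1-\zeta^2-\xi'^2/4|}{\zeta^2}\le\tfrac25\xi^2 .$$
So $\beta=\frac1{10}+e$, where $|e|\le\xi^2/50<1/5000$.

The left and right derivatives of $50F(x(\cdot))$ at $\beta$ are
$$-72\xi^2(1-9\beta)-2\eta^2(1-\beta)<0$$
and
$$-162\xi^2(1-9\beta)-2\eta^2(1-\beta)+800\zeta^2(20\beta-1)>0.$$
Hence $x'$ is the only minimizer of $F$ on the line. It lies inside $X$, so it is the next iterate. Moreover,
$$\xi'=\frac{1-90e}{10}\,\xi,\qquad \omega'=9\gamma\omega,\qquad\text{where }\ \gamma=\frac{1-10e/9}{1-90e}.$$
Here $|\log\gamma|\le100|e|\le2\xi^2$. In particular $|\xi'|<|\xi|/9$ and $\omega'>12$.

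Since $v_2(x')=0$, Lemma 5.1 shows that the second search is along
$$\big(\xi'(1-4\beta),\ \eta'(1-\beta),\ \zeta'\big).$$
Put $\rho=36/\omega'^2<1/4$. On this line $f+v_2$ has its only minimum at $\beta=(1+\rho)/(1+4\rho)$. The corresponding point $x''$ has
$$\xi''=-\frac{3\xi'}{1+4\rho},\qquad \eta''=\frac{3\rho\,\eta'}{1+4\rho},\qquad \zeta''=\zeta'.$$
Thus $\frac32|\xi'|<|\xi''|<3|\xi'|$, and $v_2(x'')=(\xi''^2-\xi'^2)/10>0$. Now $F\ge f+v_2$, with equality at $x''$. So $x''$ is also the only minimizer of $F$ on the line, and it is the next iterate.

Finally,
$$|\xi''|<\tfrac13|\xi|,\qquad 0<1-\zeta''^2=\tfrac14\xi'^2<\tfrac19\xi''^2,\qquad \omega''=\rho\omega'=\frac4{\gamma\omega}.$$
These relations give (5.2.1). ∎

**5.3. THEOREM.** *For the data (5.0.1) and every $x_0\in U$, Algorithm 4.1 generates a uniquely determined infinite sequence. It satisfies $F(x_k)=O(3^{-k})$ and has exactly two cluster points, $(0,0,1)$ and $(0,0,-1)$.*

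*The same sequence is obtained if $\varepsilon$ is reset to $\bar\varepsilon$ at any iterations. It is also the sequence generated by steepest descent with exact line search, that is, with $t_k=N[\partial F(x_k)]$.*

*Proof.* Suppose that $x_0,x_2,\dots,x_{2n}\in V$. By Lemma 5.2, $|\xi_{2j}|<3^{-j}/10$ for $j\le n+1$, and
$$\Big|\log\frac{\omega_{2n+2}}2\Big|<\log\frac54+\frac2{100}\sum_{j\ge0}9^{-j}<\log\frac43 .$$
Together with (5.2.1) this gives $x_{2n+2}\in V$. So all even iterates lie in $V$, and $F(x_{2n})=O(\xi_{2n}^2)=O(9^{-n})$. Also $\xi_k\to0$, $\eta_k\to0$ and $|\zeta_k|\to1$, while $\zeta_k$ changes sign at every second step.

The proof of Lemma 5.1 used nothing about the choice of $\varepsilon_k$ except $\varepsilon_k<|s_k|^2$, and it gave $t_k=y_0(x_k)$. This proves the last two assertions. ∎

**5.4. COROLLARY.** *Replace $f$ in (5.0.1) by the strictly convex function $f+\theta\zeta^2$, $\theta>0$, so that all the hypotheses of [13] hold. For fixed $x_0\in U$, the length $\sum_k|x_{k+1}-x_k|$ tends to infinity as $\theta\downarrow0$.*

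*Proof.* Lemma 5.1 remains valid, because $\nabla f\cdot\nabla v_2\ge0$ still holds. In the proof of Lemma 5.2 the zero of $v_2(x(\beta))$ is simple, the one-sided derivatives are nonzero, and the inequality $v_2>|\nabla f|^2$ on $V$ is strict. All of these persist under small perturbations. By induction, each iterate tends to the corresponding iterate of Theorem 5.3 as $\theta\downarrow0$. The latter sequence has infinite length. ∎

**5.5.** In the second example $x=(\xi,\eta)\in\mathbb R^2$. With $\tau=|\xi|-1$, let
$$f=\eta^2/32,\qquad v=\max\{\eta,\ \eta/2,\ -\eta,\ \tau,\ 2\tau-4\eta\}. \tag{5.5.1}$$
Each of the last two entries stands for two affine functions, so there are seven $v_j$. Here $S=[-1,1]\times\{0\}$, $\min F=0$, and $F\ge\operatorname{dist}(\cdot,S)/\sqrt2$.

**5.6. THEOREM.** *For the data (5.5.1), choose an integer $n\ge0$ with $\eta_0=\frac25\,2^{-n}\bar\varepsilon\le\frac1{100}$, and let $x_0=(1+4\eta_0,\eta_0)$. Then Algorithm 4.1 generates a uniquely determined infinite sequence whose cluster points are $(1,0)$ and $(-1,0)$.*

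*Proof.* Near either end of $S$ we use the orthonormal coordinates $(\tau,\eta)$. Suppose that an iterate has $\tau=4\eta$ and $0<\eta\le1/100$. Suppose also that the current tolerance is $2^l\varepsilon$ for an integer $l\ge0$, where
$$5/2\le\varepsilon/\eta<3. \tag{5.6.1}$$
For tolerances at most $\varepsilon$, the constraint and the two affine functions belonging to the other end play no part in the choice of direction.

*The long step.* The five entries in (5.5.1) fall short of $v$ by $3\eta$, $7\eta/2$, $5\eta$, $0$, $0$. For tolerances at least $2\varepsilon$, the set $K$ contains $(0,\pm1)$, hence also $-\nabla f$. These tolerances are therefore halved. For the tolerance $\varepsilon$, the set $K$ is the segment joining $(1,0)$ and $(2,-4)$. By (3.1), $y_\varepsilon=(1,\eta/16)$, which is accepted.

The search line crosses to the other end of $S$ and passes through the point with
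$$\tau=\eta',\qquad \eta'=\eta\,\frac{14-4\eta}{16+\eta}\in(\tfrac34\eta,\ \eta).$$
Just before this point $v$ equals the second coordinate, and $F$ is strictly decreasing. Just after it $v=\tau$, and $F$ is strictly increasing. By convexity it is the only minimizer on the line.

*The short step.* The five shortfalls are now $0$, $\eta'/2$, $2\eta'$, $0$, $3\eta'$. Since $\varepsilon>2\eta'$, the tolerance is halved. Since $\eta'/2\le\varepsilon/2<2\eta'$, the set $K_{\varepsilon/2}$ is the triangle with vertices $(0,1)$, $(0,\frac12)$, $(1,0)$. By (3.1),
$$y_{\varepsilon/2}=\tfrac15(1+\eta'/8)\,(1,2),$$
which is accepted.

The search line passes through $(4\eta'',\eta'')$, where $\eta''=\eta'/7$. At that point the left and right slopes of $v$ in the direction $-(1,2)$ are $-1$ and $6$, and the slope of $f$ is $-\eta''/8$. So this point is the only minimizer on the line.

We are back in the initial situation at the opposite end, with $\eta''$ and $\varepsilon/8$ in place of $\eta$ and $\varepsilon$, provided that (5.6.1) persists. The ratio in (5.6.1) has been multiplied by
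$$\frac{\eta}{8\eta''}=\frac{112+7\eta}{112-32\eta}\in(1,\ 1+\eta).$$
It starts at $5/2$. Since $\eta''<\eta/8$, the product of all these factors is less than $\exp(8\eta_0/7)<6/5$. Thus (5.6.1) holds for ever, and the theorem follows. ∎

**5.7.** In this proof every rejected $y_\varepsilon$ is zero, and every accepted one has norm greater than $2/5$. So for large $n$ the theorem remains true if the test $|y_\varepsilon|^2>\varepsilon$ is replaced by $|y_\varepsilon|^p>\varepsilon$, with any fixed $p>0$.

No example exists for $d=1$. There a line search cannot pass beyond the interval $S$, so the iterates are monotone. Corollary 6.5 will exclude examples with $r=1$ and polynomial data.

## 6. CONVERGENCE OF THE ITERATES

We return to the general problem (P), and suppose that Algorithm 4.1 generates an infinite sequence. The first two lemmas follow the usual analysis of $\varepsilon$-active methods [11, 13].

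**6.1. LEMMA.** *The sequences $(s_k)$ and $(M_k)$ are bounded, and $|t_k|\le\frac32|s_k|$. There is $\kappa>0$ such that, for all $k$,*
$$\big(\nabla f(x_k)+\nabla v_j(x_k)\big)\cdot t_k\ge\tfrac12|s_k|^2,\qquad j\in J_{\varepsilon_k}(x_k), \tag{6.1.1}$$
$$\nabla g_i(x_k)\cdot t_k\ge\kappa|s_k|^2,\qquad i\in I_{\varepsilon_k}(x_k). \tag{6.1.2}$$
*There is also $\Lambda>0$ such that*
$$F(x)-F(z)\le|y_\varepsilon(x)|\,|x-z|+\Lambda\varepsilon,\qquad x,z\in X,\quad 0\le\varepsilon\le\bar\varepsilon. \tag{6.1.3}$$

*Proof.* Let $D=\operatorname{diam}X$ and $\delta=-\max_ig_i(a)-\bar\varepsilon>0$. Let $G$ bound $|\nabla f|+\max_j|\nabla v_j|$ and every $|\nabla g_i|$ on $X$. By convexity,
$$\nabla g_i(x)\cdot(x-a)\ge\delta,\qquad i\in I_\varepsilon(x),\quad\varepsilon\le\bar\varepsilon. \tag{6.1.4}$$
Hence in (4.3.1) we have $\delta/D\le|a_i|\le G$ and $|w|\ge\delta/(GD)$. So $(u_k)$ and $(M_k)$ are bounded. Also $|s_k|\le G_k\le G$, and
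$$\lambda_k|u_k|\le|s_k|^2/(2G_k)\le|s_k|/2.$$

By (3.1), the left side of (6.1.1) is at least $|s_k|^2-\lambda_kM_k\ge|s_k|^2/2$. Applying (3.1) to $s_k+\nabla g_i(x_k)$ gives $\nabla g_i(x_k)\cdot s_k\ge0$. So the left side of (6.1.2) is at least $\lambda_k\delta/D$, and (6.1.2) follows.

Write $y_\varepsilon(x)=\nabla f(x)+h+\sum\mu_i\nabla g_i(x)$, with $h\in K_\varepsilon(x)$, $\mu_i\ge0$ and $i\in I_\varepsilon(x)$. The last sum has norm at most $2G$. Hence $\sum\mu_i\le2GD/\delta$, by (6.1.4). The gradient inequalities for $f$, $v_j$ and $g_i$ give
$$y_\varepsilon(x)\cdot(x-z)\ge F(x)-F(z)-\varepsilon-\varepsilon\sum\mu_i .$$
This proves (6.1.3), with $\Lambda=1+2GD/\delta$. ∎

**6.2. LEMMA.** *We have $\varepsilon_k\to0$ and $F(x_k)\to\min_XF$. If $\varepsilon_k<\varepsilon_{k-1}$, then*
$$F(x_k)-F(z)\le\sqrt{2\varepsilon_k}\,|x_k-z|+2\Lambda\varepsilon_k,\qquad z\in X. \tag{6.2.1}$$

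*Proof.* Suppose that $\varepsilon_k=\varepsilon>0$ for all large $k$, so that $|s_k|^2>\varepsilon$. The data and their gradients are uniformly continuous on a compact neighborhood of $X$ in $\Omega$, and $(t_k)$ is bounded. By (6.1.1) and (6.1.2) there is $\alpha>0$, independent of large $k$, such that in passing from $x_k$ to $x_k-\alpha t_k\in\Omega$:

- each $g_i$ with $i\in I_\varepsilon(x_k)$ decreases;
- each $f+v_j$ with $j\in J_\varepsilon(x_k)$ decreases by at least $\alpha\varepsilon/4$;
- every other $g_i$ and $f+v_j$ changes by at most $\varepsilon/2$.

Then $\alpha\le\bar\alpha_k$ and $F(x_{k+1})\le F(x_k)-\min(\alpha\varepsilon/4,\varepsilon/2)$. This cannot hold for all large $k$. So $\varepsilon_k\to0$.

If $\varepsilon_k<\varepsilon_{k-1}$, the tolerance $2\varepsilon_k$ was rejected at $x_k$. Thus $|y_{2\varepsilon_k}(x_k)|^2\le2\varepsilon_k$, and (6.1.3) gives (6.2.1). This happens for infinitely many $k$, and $F(x_k)$ is non-increasing. Hence $F(x_k)\to\min_XF$. ∎

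The next lemma is independent of the algorithm.

**6.3. LEMMA.** *For each integer $d\ge0$ and each $A\ge1$ there is a number $\Gamma(d,A)\ge1$ with the following property. Let $P_0\supset P_1\supset\dots\supset P_q$ be convex subsets of $\mathbb R^d$, let $p_n\in P_n$, and suppose that*
$$|p_{n+1}-p_n|\le A\operatorname{dist}(p_n,P_{n+1}),\qquad 0\le n<q. \tag{6.3.1}$$
*Then*
$$\sum_{n<q}|p_{n+1}-p_n|\le\Gamma(d,A)\operatorname{dist}(p_0,P_q).$$

*Proof.* We use induction on $d$, for all $A$ at once. The case $d=0$ is trivial. Put $b_n=|p_{n+1}-p_n|$ and $\ell_n=b_0+\dots+b_{n-1}$. All constants below depend only on $d$ and $A$. The hypotheses pass to every block of consecutive indices, so (a) and (b) may be applied to such blocks.

**(a)** *Let $B=8A^2\Gamma(d-1,2A)$. If $P_q$ contains a segment with midpoint $c$ and half-length $R>0$, and $R\ge B|p_0-c|$, then $\ell_q\le B|p_0-c|$.*

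Take $c=0$, and let the segment be $\{0\}\times[-R,R]\subset\mathbb R^{d-1}\times\mathbb R$. Write $p_n=(w_n,h_n)$ and $P_n(h)=\{w\mid(w,h)\in P_n\}$. For $|h|\le R/2$ and every $h'$,
$$P_n(h')\subset\big(1+2|h-h'|/R\big)P_n(h). \tag{6.3.2}$$
To see this, suppose by symmetry that $h'<h$, and let $w\in P_n(h')$. The segment from $(w,h')$ to $(0,R)$ contains $(\theta w,h)$, where
$$1/\theta=(R-h')/(R-h)\le1+2(h-h')/R.$$
Since $P_n(h)$ is convex and contains $0$, (6.3.2) follows.

Let $q'$ be the first $n$ with $\ell_n>R/(4A)$, or $q'=q$ if there is none. For $n<q'$ we have $|p_n|\le R/(2A)$ and $b_n\le A|p_n|$. Hence $|p_{q'}|\le R$. For $n\le q'$ define
$$\gamma_n=e^{-2\ell_n/R},\qquad p_n'=\gamma_nw_n,\qquad P_n'=\gamma_nP_n(h_n).$$
Each $P'_n$ is convex and contains both $p_n'$ and $0$. For $n<q'$, (6.3.2) gives
$$P_{n+1}'\subset\gamma_nP_{n+1}(h_n)\subset P_n'.$$
Consequently
$$|p'_{n+1}-p'_n|\ge\operatorname{dist}(p_n',P_{n+1}')\ge\gamma_n\operatorname{dist}(p_n,P_{n+1})\ge\gamma_nb_n/A.$$
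On the other hand,
$$|p_{n+1}'-p_n'|\le\gamma_{n+1}b_n+(\gamma_n-\gamma_{n+1})|w_n|\le2\gamma_nb_n .$$
So the primed objects satisfy the hypotheses in dimension $d-1$, with constant $2A$. Since $\gamma_n>1/2$ for $n<q'$, the induction hypothesis yields
$$\ell_{q'}\le2A\,\Gamma(d-1,2A)\,|p_0|=B|p_0|/(4A)\le R/(4A).$$
Therefore $q'=q$, and (a) is proved.

**(b)** *There is $H\ge1$ such that $\operatorname{diam}\{p_0,\dots,p_q\}\le H\operatorname{dist}(p_0,P_q)$.*

Take any point of $P_q$ as origin. By (6.3.1), $|p_{n+1}|\le(1+A)|p_n|$, so we may assume $p_0\ne0$. Put $n_0=0$. As long as possible, let $n_{i+1}$ be the first index after $n_i$ at which $|p_n|\ge2|p_{n_i}|$. Then $|p_{n_{i+1}}|\le(2+2A)|p_{n_i}|$.

Let $e_i=p_{n_i}/|p_{n_i}|$. For $i<j$ put $R=|p_{n_i}|$. The set $P_{n_j}$ contains the segment $[0,2Re_j]$, whose midpoint is at distance $R|e_i-e_j|$ from $p_{n_i}$. If $|e_i-e_j|<1/B$, then (a) gives $|p_{n_j}-p_{n_i}|<R$. This contradicts $|p_{n_j}|\ge2R$.

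So the unit vectors $e_i$ are $1/B$-separated, and their number is bounded. Hence all $|p_n|$ are at most a constant times $|p_0|$. The origin was an arbitrary point of $P_q$, so (b) follows.

**(c)** *There is $\vartheta>0$ such that, whenever $b_n>0$, some unit vector $e$ satisfies*
$$e\cdot(p_j-p_n)\ge\vartheta\,|p_j-p_n|\qquad\text{for all } j>n.$$

Take $p_n$ as origin. For $j>n$ we have $|p_j|\ge b_n/A>0$; now put $e_j=p_j/|p_j|$. Let $Q=4HB$. We claim that, for $i>n$,
$$w=\sum_{j\ge i}\mu_je_j,\quad\mu_j\ge0,\qquad\text{implies}\qquad\mu_i\le Q|w|. \tag{6.3.3}$$

Suppose that $\mu_i>Q|w|$. Then $w-\mu_ie_i$ is a positive multiple of a nonzero point $z\in\operatorname{conv}\{p_j\mid j>i\}\subset P_i$, and
$$\big|e_i+z/|z|\big|\le2|w|/\mu_i<2/Q.$$
Put $\rho=|p_i|$. By (b), applied to the block from $n$ to $i$, we have $|z|\ge\rho/H$. The point
$$c=\frac{|z|p_i+\rho z}{\rho+|z|}=\frac{\rho|z|}{\rho+|z|}\Big(e_i+\frac z{|z|}\Big)$$
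lies on the segment $[p_i,z]\subset P_i$, and $|c|<\rho/(2HB)$. Its distance from either end of the segment is at least $\rho/(2H)\ge B|c|$. So (a) gives $\rho\le B|c|<\rho/2$. This contradiction proves (6.3.3).

By Carathéodory's theorem, $w=N[\operatorname{conv}\{e_j\mid j>n\}]$ is a convex combination of at most $d+1$ of the $e_j$. Remove its terms one at a time, in increasing order of index. By (6.3.3), each coefficient is at most $Q$ times the norm of the current sum, and each removal multiplies that norm by at most $1+Q$. Adding the coefficients gives $1\le(1+Q)^{d+1}|w|$. By (3.1), statement (c) holds with $e=w/|w|$ and $\vartheta=(1+Q)^{-d-1}$.

**(d)** We finish as in [10]. For a unit vector $e'$ put $\psi_n(e')=\min_{j\ge n}e'\cdot p_j$. Then $\psi_{n+1}\ge\psi_n$. If $b_n>0$ and $e'$ lies within $\vartheta/2$ of the vector $e$ in (c), then
$$\psi_{n+1}(e')-\psi_n(e')\ge\frac\vartheta2\min_{j>n}|p_j-p_n|\ge\frac{\vartheta b_n}{2A}.$$
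These $e'$ form a spherical cap of fixed positive measure. Integrate over the unit sphere and sum over $n$. We find that $\ell_q$ is at most a constant times
$$\max(\psi_q-\psi_0)\le\operatorname{diam}\{p_0,\dots,p_q\}.$$
An application of (b) completes the induction. ∎

**6.4. THEOREM.** *Under the hypotheses of Section 2, let Algorithm 4.1 generate an infinite sequence such that, for some $\sigma>0$,*
$$F(x_k)-F(x_{k+1})\ge\sigma\alpha_k|s_k|^2\qquad\text{for all }k. \tag{6.4.1}$$
*Then $\sum_k|x_{k+1}-x_k|<\infty$, and $(x_k)$ converges to a minimizer of (P).*

*Proof.* Let $k_0<k_1<\cdots$ be the indices $k\ge1$ with $\varepsilon_k<\varepsilon_{k-1}$. By Lemma 6.2 there are infinitely many. Put
$$z_n=x_{k_n},\qquad h_n=\sqrt{\varepsilon_{k_n}},\qquad X_n=\{z\in X\mid F(z)\le F(z_n)\},$$
$$T_n=\sum_{k_n\le k<k_{n+1}}|x_{k+1}-x_k|.$$
For $k_n\le k<k_{n+1}$ we have $|s_k|>h_n$. By Lemma 6.1 and (6.4.1),
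$$|x_{k+1}-x_k|\le\tfrac32\alpha_k|s_k|\le\frac{3}{2\sigma h_n}\big(F(x_k)-F(x_{k+1})\big).$$
Sum over these $k$, and apply (6.2.1) with $z\in X_{n+1}$. This gives
$$T_n\le\frac3{2\sigma}\Big(\sqrt2\,\operatorname{dist}(z_n,X_{n+1})+2\Lambda h_n\Big). \tag{6.4.2}$$

To absorb the last term we add a coordinate. Let $p_n=(z_n,h_n)$ and $P_n=X_n\times[0,h_n]$. The sets $P_n\subset\mathbb R^{d+1}$ are convex, bounded and nested. The distance from $p_n$ to $P_{n+1}$ is at least $\operatorname{dist}(z_n,X_{n+1})$. It is also at least $h_n-h_{n+1}\ge h_n/4$. With $A_0=3(\sqrt2+8\Lambda)/(2\sigma)$, inequality (6.4.2) therefore gives
$$T_n\le A_0\operatorname{dist}(p_n,P_{n+1}),$$
$$|p_{n+1}-p_n|\le T_n+h_n-h_{n+1}\le(A_0+1)\operatorname{dist}(p_n,P_{n+1}).$$

By Lemma 6.3, $\sum|p_{n+1}-p_n|<\infty$. Since $T_n\le A_0|p_{n+1}-p_n|$, also $\sum T_n<\infty$. So $(x_k)$ has finite length, and its limit is a minimizer by Lemma 6.2. ∎

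**6.5. COROLLARY.** *Under the hypotheses of Section 2, let $r=1$ and let $F$ be a polynomial. The $g_i$ need not be polynomials. Then Algorithm 4.1 either stops at a minimizer or converges to one along a path of finite length.*

*Proof.* Suppose that the algorithm does not stop. Then $F$ has degree $\nu\ge1$. The polynomial $\varphi(\alpha)=F(x_k-\alpha t_k)$ is non-increasing on $[0,\alpha_k]$.

Markov's inequality states that $\max|P'|\le\nu^2\max|P|$ on $[-1,1]$ for every polynomial $P$ of degree at most $\nu$. Apply it, after a change of interval, to $\varphi-\frac12(\varphi(0)+\varphi(\alpha_k))$. We obtain
$$\alpha_k|\varphi'(0)|\le\nu^2\big(\varphi(0)-\varphi(\alpha_k)\big).$$
By (6.1.1), condition (6.4.1) holds with $\sigma=1/(2\nu^2)$. ∎

**6.6. COROLLARY.** *Let (P) be any problem satisfying the hypotheses of Section 2. Applied to (E), Algorithm 4.1 either stops or converges along a path of finite length. The $x$-component of the last point, or of the limit, minimizes (P).*

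*Proof.* Problem (E) has a linear objective, so Corollary 6.5 applies. ∎

**6.7.** Lemma 6.3 also gives a convex counterpart of the convergence theorem of [1]. Let $F$ be any finite convex function on $\mathbb R^d$ whose set $S$ of minimizers is non-empty. Let $x_k\notin S$, $s_k\in\partial F(x_k)$ and $0<\sigma\le1$, and suppose that
$$F(x_k)-F(x_{k+1})\ge\sigma|s_k|\,|x_{k+1}-x_k|\qquad\text{for all }k.$$
By the subgradient inequality, the sets $P_k=\{F\le F(x_k)\}$ satisfy (6.3.1) with $A=1/\sigma$. Hence the sequence has length at most $\Gamma(d,1/\sigma)\operatorname{dist}(x_0,S)$. No error bound and no bound on the step sizes is required.

## 7. MIXED CONSTRAINTS

Suppose that $g_{p+1},\dots,g_m$ are affine. In [13, Section 7], condition (SQ) is weakened to (GSQ), which requires strict inequality only for $i\le p$. Algorithm 7.1 of [13] is Algorithm 4.1 with $I=I_{\varepsilon_k}(x_k)\cap[1,p]$ in Steps 8 and 10, and it is asserted there that the convergence proof carries over. However, the correction $u_k$ may then push the direction across a binding affine constraint.

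**7.1. THEOREM.** *For $x=(\xi,\eta)\in\mathbb R^2$ let*
$$f=\tfrac12|x|^2,\qquad v=0,\qquad g_1=|x|^2-25,\qquad g_2=3-\eta,\qquad p=1.$$
*Here $f$ is strictly convex, and (SQ) holds with $a=(0,4)$. Let $0<\bar\varepsilon<1$. For every $x_0\in X$ sufficiently close to $(4,3)$, Algorithm 7.1 of [13] gives $x_1=x_2=\cdots$, and this point is not the minimizer $(0,3)$.*

*Proof.* At feasible points $x$ near $(4,3)$, both constraints belong to $I_{\bar\varepsilon}(x)$. By (3.1), $y_{\bar\varepsilon}(x)=(\xi,0)$, which is accepted. Step 8 with $I=\{1\}$ gives $u=x/|x|$. So
$$t=(\xi,0)+\lambda x/|x|,$$
where $\lambda$ is positive and continuous in $x$. Near $(4,3)$, both $x\cdot t$ and the second component of $t$ are bounded below by positive constants.

The ray $x_0-\alpha t_0$ therefore meets the line $\eta=3$ at a point which tends to $(4,3)$ as $x_0$ does. Both $f$ and $g_1$ decrease up to that point, so it is $x_1$. The same formula for $t$ holds at $x_1$, and there every positive step violates $g_2\le0$. Hence $\bar\alpha_1=0$, and the iteration repeats without change. ∎

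A remedy is to work in the affine hull of $X$, as in facial reduction [5]. This requires only Abadie's condition:
$$C_0(x)\ \text{is the normal cone of }X\text{ at }x,\qquad\text{for every } x\in X. \tag{AQ}$$
Condition (GSQ) implies (AQ), by the Kuhn–Tucker theorem [12, Section 28].

**7.2. LEMMA.** *Let $X$ be non-empty and compact, and assume (AQ) in place of (SQ). Let $a$ lie in the relative interior of $X$. Put $E=\{i\mid g_i(a)=0\}$ and $L=\{\nabla g_i(a)\mid i\in E\}^\perp$. Then*
$$X=\{x\in\Omega\cap(a+L)\mid g_i(x)\le0,\ i\notin E\}.$$

*Proof.* The normal cone at $a$ is $(X-a)^\perp$. So by (AQ), $a+L$ is the affine hull of $X$, and $X$ is contained in the right side. For $i\in E$, the convex function $g_i$ attains its maximum over $X$ at the relative interior point $a$, and so vanishes on $X$. Hence $\nabla g_i(x)\perp L$ for all $x\in X$ and $i\in E$.

Let $z$ belong to the right side, and let $x$ be the point of $X$ nearest to $z$. By (AQ), $z-x=\sum_{i\in I_0(x)}\mu_i\nabla g_i(x)$ with $\mu_i\ge0$. Therefore
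$$|z-x|^2=\sum_{i\in I_0(x)\setminus E}\mu_i\nabla g_i(x)\cdot(z-x)\le\sum_{i\in I_0(x)\setminus E}\mu_ig_i(z)\le0,$$
and $z\in X$. ∎

**7.3.** Unless $X$ is a single point, Lemma 7.2 turns (P) into a problem on $a+L$ which satisfies (SQ). Corollary 6.6 then applies. So, given a relative interior point of the compact set $X$, convergence along a path of finite length can be obtained under (AQ), with neither strict convexity nor Slater's condition.

Condition (AQ) cannot be weakened while Step 4 is retained. If it fails at $x$, choose $c$ such that $-c$ is normal to $X$ at $x$ but does not lie in $C_0(x)$. Then $x$ minimizes the objective $z\mapsto c\cdot z$, although $y_0(x)\ne0$. At this point the algorithm can neither stop nor descend.
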